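# PER-CONTACT SIEVE EFFECTS IN PROPORTIONAL HAZARDS MODELS WITH CONTINUOUS MARKS AND LATENT EXPOSURE

Claude

*Autonomous unpublished manuscript*

Mark-specific hazard ratios are used to decide whether a vaccine protects less well against divergent strains of a pathogen. Their biological, per-contact interpretation rests on the uninfected members of the two trial arms remaining equally exposed, which randomization does not guarantee. This article gives each participant an unobserved level of exposure and an unobserved distribution of exposing strains that may change arbitrarily with calendar time. We show that constancy of per-contact efficacy across strains can still be tested at the parametric rate $n^{-1/2}$, provided that entry dates are staggered and independent of the latent exposure. The test compares cohorts that have reached the same cumulative hazard on the same date. The number of enrollment dates needed for the parametric rate is of exact order $\log n$. With $J$ dates, however placed, no test improves on the rate $n^{-1/2+1/(8J+2)}$. With a fixed number of equally spaced dates and exposure levels of bounded variance, the minimax rate is $n^{-1/3}$.

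*AMS subject classifications.* Primary 62N03; secondary 62C20, 62G20, 62N02.

*Key words and phrases.* Competing risks, depletion of susceptibles, frailty, minimax testing, sieve analysis, staggered entry, vaccine trial.

**1. Introduction.** Sun, Gilbert and McKeague [22] introduced a proportional hazards model for a failure time $T$ accompanied by a continuous mark $V\in[0,1]$. For a treatment indicator $z$, the mark-specific hazard is

$$\lambda(t,v|z)=\lambda_0(t,v)\exp\{\beta(v)z\}.\tag{1}$$

In an HIV vaccine trial, $V$ is the genetic distance from the infecting virus to the vaccine strain, and dependence of efficacy on $V$ is called a sieve effect. The model has been extended to missing marks [21] and multivariate marks [23], and nonparametric tests are available [7].

The hazard in (1) is a crude hazard. As explained in Section 5 of [22], it mixes the rate of exposure to strain $v$ with the chance of transmission per contact, and only the latter is of biological interest. Since exposures are unobserved, that paper assumes equal exposure rates in the two arms. Randomization makes the rates equal at entry. Afterward, an effective vaccine keeps highly exposed people at risk for longer, and such people may meet different strains from everyone else.

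For example, let two equally common types of participant have exposure rates $3/2$ and $1/2$, and exposing-strain densities $2v$ and $2(1-v)$, respectively. Suppose that the vaccine halves the risk per contact for every strain. As a function of $v$, the crude hazard ratio at time $t$ is proportional to

$$\frac{3ve^{-t/2}+1-v}{3ve^{-t}+1-v},$$

which is strictly increasing for each $t>0$. Efficacy appears to fall with genetic distance, although the vaccine does not distinguish between strains.

We ask whether the per-contact hypothesis can be tested in the presence of such heterogeneity, and at what rate. Let $t$ be calendar time, $S$ the entry date and $Z$ the treatment indicator. Each participant has a latent exposure level $W\ge0$ and a latent family $Q=(Q_t)$ of probability distributions on the marks. Given these, the hazard of infection is

$$I(t>S)\,W\lambda_0(t)\rho_Z(S,t)\,e^{Z\beta(v)}\,Q_t(dv)\,dt.\tag{2}$$

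The functions $\lambda_0,\rho_0,\rho_1,\beta$ and the joint law of $(W,Q)$ are all unknown. The factors $\rho_z$ accommodate overall efficacy, waning and effects of time on study. The distribution $Q_t$ may depend on $W$ in any way and need not be smooth in time or in the mark. Model (1) is the case in which $S=0$, $W=1$, the $\rho_z$ are constant and $Q$ is nonrandom. In a blinded trial, the per-contact efficacy under (2) is $1-(\rho_1/\rho_0)e^{\beta(v)}$. We normalize $\beta(1/2)=0$, so that absence of a per-contact sieve effect is the hypothesis

$$H_0:\ \beta\equiv0.$$

The answer depends on the enrollment schedule. If everyone enters together, the smallest detectable effect is larger than $n^{-1/2}$ by a power of $n$. If entry is staggered, an explicit test has asymptotic size $\alpha$ and detects effects of order $n^{-1/2}$, the same order as in a parametric model without heterogeneity. For this, a number of enrollment dates of order $\log n$ is necessary and sufficient.

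Conditions under which strain-specific contrasts have a per-contact meaning were given by Gilbert, Self and Ashby [8], and their robustness was examined by Gilbert [6]. Perényi and Stensrud [18] give a causal formulation of variant-specific effects. Edlefsen [4] and Shao [20] treat heterogeneous response to vaccination, and Fay et al. [5] review depletion bias without marks.

In econometrics, identification of competing risks models with correlated frailties is due to Heckman and Honoré [11] and Abbring and van den Berg [1]. These arguments use the limit at duration zero. Slow rates of estimation in single-risk frailty models were studied by Ishwaran [16] and Horowitz [13], and the exponent in Theorem 3(iii) is of the kind found there. Root-$n$ estimation for a single risk is possible with a parametric baseline [19] or time-varying regressors [10].

Our matching idea also has precedents. Lo and Wilke [17] compare competing risks at equal overall survival to identify the signs of covariate effects. The cumulative hazard serves below as a control variable in the sense of Imbens and Newey [15], and $H_0$ becomes an exclusion restriction of the type tested by D'Haultfœuille, Hoderlein and Sasaki [3]. To our knowledge, the parametric rate under (2) and the threshold on the number of enrollment dates are new.

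Section 2 constructs the estimator and the test. Section 3 gives the minimax results, and Section 4 discusses the assumptions. The Appendix contains all proofs.

**2. Mark-specific proportional hazards with latent exposure.**

2.1. *Matching on date and depletion.* Calendar time is scaled to $[0,1]$. The entry date has a known distribution $G$ on $[0,1]$, called the design, which may depend on $n$. With $T^c$ a censoring time, put $X=\min(T,T^c,1)$ and $\delta=I(T=X)$. The data are $n$ independent copies of $(S,Z,X,\delta,\delta V)$. We write $Q(\phi)=\int\phi\,dQ$ and fix a measurable function $\phi:[0,1]\to[0,1]$. Define

$$A_z(s,t)=\int_s^{s\vee t}\lambda_0(u)\rho_z(s,u)\,du,\qquad H_z(s,t)=-\log P(T>t\,|\,S=s,Z=z),$$

and let $\Phi(a)=-\log Ee^{-aW}$ and $\ell(a)=E(We^{-aW})$.

Suppose that $(W,Q)$ is independent of $(S,Z)$. Under $H_0$ we have $H_z=\Phi(A_z)$, and therefore

$$E\{\phi(V)\,|\,T=t,S=s,Z=z\}=m_t(H_z(s,t)),\qquad m_t(\Phi(a))=\frac{E\{WQ_t(\phi)e^{-aW}\}}{\ell(a)}.\tag{3}$$

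The function $m_t$ involves neither $s$ nor $z$. Thus, on any date, plotting the mean mark against the cumulative hazard for successive entry cohorts gives the same curve in both arms. Our statistic estimates a weighted area between the two curves, averaged over dates. The curve may change arbitrarily from one date to the next, but on each date it is analytic. About $\log n$ points then determine its area with error $O(1/n)$.

Put

$$h=1/\lceil n^{1/3}\rceil,\qquad q=\lceil n^{3/5}\rceil,\qquad D=\lceil\log n\rceil,\qquad K=12D.$$

Partition $[0,1]$ into intervals $I_j$ of length $h$ and let $p_j=G(I_j)$. Discard the indices with $p_j<h/(4M)$, where $M$ is the constant in Condition A below. Cohort $(z,j)$ consists of the participants with $Z=z$ and $S\in I_j$. Let $N_{zj}$ count its observed infections, and let $Y_{zj}(t)$ count its members with $X\ge t$, including those yet to enter. Its Nelson–Aalen estimator is $\hat H_{zj}(t)=\int_0^t dN_{zj}/Y_{zj}$.

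Partition $(1/2,1]$ into $q$ left-open bins $B$ of equal length, with left endpoints $t_B$. Cell $(z,j,B)$ consists of the members of cohort $(z,j)$ with an observed infection in $B$. Let $\hat\mu_{zjB}$ be the average of $\phi(V)$ over the cell, or zero if it is empty.

The area is computed by a quadrature rule. Let $\chi$ be the density of the sum of $D+1$ independent variables, one uniform on $[1/4,3/4]$ and the others uniform on $[-1/(8D),1/(8D)]$. This is a classical cutoff function ([12], Chapter 1), supported in $[1/8,7/8]$. Let $\mathbf u(x)$ be the vector with entries $1$, $\sqrt2\cos 2\pi lx$ and $\sqrt2\sin2\pi lx$, $1\le l\le K$, and let $e_1=(1,0,\ldots,0)^T$. For nodes $x=(x_j)$ in $[0,1]$, set

$$\Sigma(x)=\sum_jp_j\mathbf u(x_j)\mathbf u(x_j)^T,\qquad w_j(x)=p_j\chi(x_j)\mathbf u(x_j)^T\Sigma(x)^{-1}e_1,\tag{4}$$

with $w_j(x)=0$ if $\Sigma(x)$ is singular. Given a constant $\eta>0$, let $\hat x_{zB}$ have entries $\min\{\hat H_{zj}(t_B)/\eta,1\}$. The estimator is

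$$\hat\Gamma=\frac1q\sum_B\sum_j\{w_j(\hat x_{1B})\hat\mu_{1jB}-w_j(\hat x_{0B})\hat\mu_{0jB}\},\tag{5}$$

truncated to $[-\log n,\log n]$.

To describe its target, let $Q_B=\int_BQ_t\lambda_0(t)\,dt/\int_B\lambda_0(t)\,dt$, and put $\bar Q_t=E(WQ_t)$ and $\bar Q_B=E(WQ_B)$. With $EW=1$, these last two measures are the distributions of exposing strains in an undepleted population. Define

$$\Gamma_B=\frac{\bar Q_B(\phi e^\beta)}{\bar Q_B(e^\beta)}-\bar Q_B(\phi),\qquad\Gamma=\frac1q\sum_B\Gamma_B.\tag{6}$$

Thus $\Gamma$ is the shift in the mean of $\phi(V)$ that is due to the per-contact action of the vaccine alone.

2.2. *Asymptotic results.* Fix constants $0<\gamma\le1$ and $M\ge6/\gamma$.

CONDITION A.

- (A.1) Model (2) holds with $Q$ jointly measurable in $t$ and the sample point. The variables $S$, $Z$ and $(W,Q)$ are independent, and $P(Z=1)=1/2$.
- (A.2) The functions $\lambda_0,\rho_0,\rho_1$ are measurable with values in $[1/M,M]$, and the $\rho_z$ are $M$-Lipschitz on $[0,1]^2$. The function $\beta$ is measurable, with $|\beta|\le M$ and $\beta(1/2)=0$.
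- (A.3) $EW=1$, and $E\{W\min(1,aW)\}\le Ma^\gamma$ for all $a>0$.
- (A.4) Given $(S,Z)$, the time $T^c$ is independent of $(T,V)$. The functions $g_z(s,t)=P(T^c\ge t\,|\,S=s,Z=z)$ are $M$-Lipschitz and at least $1/M$ on $[0,1]^2$.

The inequality in (A.3) holds if $EW^{1+\gamma}\le M$, and for $\gamma=1$ it is equivalent to $EW^2\le M$. Nothing beyond measurability is required of the paths of $Q$.

A design is *spread at scale* $\varepsilon$ if $|I|/M\le G(I)\le M|I|$ for every interval $I\subset[0,1]$ of length $|I|\ge\varepsilon$. A design with density between $1/M$ and $M$ is spread at every scale. The uniform distribution $G_J$ on $\{0,1/J,\ldots,(J-1)/J\}$ is spread at scale $2/J$.

Let $\Delta$ be the supremum of $Q_t(|e^\beta-1|)$ over $t$ and over realizations of $Q$, so that $\Delta\le\sup_v|e^{\beta(v)}-1|$. Throughout, $c$ and $C$ are positive constants depending only on $(M,\gamma)$, and $C_\eta$ may also depend on $\eta$.

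THEOREM 1. *There are $\eta_0,c_0>0$, depending only on $(M,\gamma)$, with the following property. Let $0<\eta\le\eta_0$ and $n\ge n_0(M,\gamma,\eta)$, and let $G$ be spread at scale $c_0\eta/\log n$. Under Condition A,*

$$\hat\Gamma-\Gamma=\frac1n\sum_{i=1}^n\xi_{ni}+R_1+R_2,\tag{7}$$

*where the $\xi_{ni}$ are i.i.d. with mean zero, and*

$$E\xi_{ni}^2\le C_\eta,\qquad|\xi_{ni}|\le C_\eta(\log n)^{1/2},\qquad|R_1|\le C\eta^\gamma\Delta,\qquad ER_2^2\le C_\eta n^{-21/20}.$$

*In particular,*

$$\{E(\hat\Gamma-\Gamma)^2\}^{1/2}\le C\eta^\gamma\Delta+C_\eta n^{-1/2}.\tag{8}$$

The term $R_1$ is all that remains of the depletion bias. It vanishes under $H_0$, whatever the overall efficacy of the vaccine. Otherwise it is a fraction of the size $\Delta$ of the sieve effect, and the fraction can be made arbitrarily small by the choice of $\eta$.

2.3. *Testing per-contact efficacy.* The alternative of main interest is that efficacy decreases with genetic distance. We measure its size by $\|\beta\|_1=\int_0^1|\beta(v)|\,dv$. The next condition is used only for power.

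CONDITION B. The function $\beta$ is nondecreasing, and $Q_t(dv)\le M\,dv$ and $\bar Q_t(dv)\ge M^{-1}dv$ for all $t$.

Fix $0<\alpha<1/2$ and an integer $k\ge2$. Compute (5) with $\phi(v)=v$ on each of $k$ disjoint subsamples of size $\lfloor n/k\rfloor$, chosen independently of the data. Let $\bar\Gamma$ and $\hat\sigma$ be the mean and sample standard deviation of the $k$ values. Following the group $t$-statistic approach of Ibragimov and Müller [14], reject $H_0$ when

$$\bar\Gamma>\max\{t_{k-1,\alpha}\hat\sigma/\sqrt k,\ (\sqrt n\log n)^{-1}\},\tag{9}$$

where $t_{k-1,\alpha}$ is the upper $\alpha$-quantile of Student's distribution. The second entry of the maximum protects against degenerate mark distributions.

THEOREM 2. *Let $\eta>0$ be sufficiently small, depending only on $(M,\gamma,k,\alpha)$, and let the designs be spread at scale $c_0\eta/\log n$.*

(i) *The supremum of the rejection probability of (9), over all laws satisfying Condition A and $H_0$, tends to $\alpha$.*

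(ii) *There is a constant $C'=C'(M,\gamma,k,\alpha,\eta)$ such that, for all large $n$ and all laws satisfying Conditions A and B with $\|\beta\|_1>0$, the power is at least $1-C'/(n\|\beta\|_1^2)$.*

Theorem 1 also describes how efficacy varies. Taking $\phi=I(\cdot>v)$ gives a curve $\Gamma(v)$. Under Condition B this curve is nonnegative, and by (19) below its integral is at least $c\Delta$. Hence (8) bounds the expected relative $L^1$ error of its estimator by $C\eta^\gamma+C_\eta/(\sqrt n\|\beta\|_1)$.

**3. The number of enrollment dates.** Consider testing the laws that satisfy Condition A and $H_0$ against those that satisfy Conditions A and B with $\|\beta\|_1\ge r$. The minimax separation rate $r_n(G)$ is the infimum of those $r>0$ for which some test has maximal type I and type II error probabilities summing to at most $1/4$.

THEOREM 3. *The following statements hold for $n\ge n_0(M,\gamma)$.*

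(i) *Every design has $r_n(G)\ge cn^{-1/2}$. Every design spread at scale $c/\log n$ has $r_n(G)\le Cn^{-1/2}$.*

(ii) *Every design supported on $J$ dates has*

$$r_n(G)\ge c\,n^{-1/2+1/(8J+2)}.$$

(iii) *For $1\le J\le n$ equally spaced dates,*

$$e^{-CJ}n^{-\gamma/(2\gamma+1)}\le r_n(G_J)\le C(J/n)^{\gamma/(2\gamma+1)}.$$

By (ii), a sequence of $J$-point designs can have $r_n=O(n^{-1/2})$ only if $\liminf J/\log n>0$. This holds even if the dates and the allocation to them are optimized for each $n$. By (i), $J\ge C\log n$ equally spaced dates suffice. For equally spaced dates the exponent itself changes at this threshold:

$$r_n(G_J)=n^{-\gamma/(2\gamma+1)+o(1)}\ \text{ if }J=o(\log n),\qquad r_n(G_J)\asymp n^{-1/2}\ \text{ if }J\ge C\log n.$$

The obstruction in (ii) does not come from heavy tails. Its proof uses an exponentially distributed $W$, constant $\lambda_0$ and $\rho_z$, no loss to follow-up, and strain densities between $1/2$ and $3/2$.

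**4. Discussion.** Staggered entry separates the calendar date, which governs the circulating strains, from the depletion of a cohort, which governs who is left at risk. Matching on both removes the need to assume equal exposure among the uninfected. The proof of Theorem 1 uses no structure of the mark space, so $V$ could be an entire sequence. Covariates that act through $(W,Q)$ need not be measured.

Three substantive assumptions remain. First, the relative level $W$ of a participant's total exposure is constant in time, although its division among strains is unrestricted. Second, the vaccine acts multiplicatively and equally on all participants with a given entry date. Third, successive entry cohorts have the same law of $(W,Q)$. Randomization of $Z$ does not ensure the last assumption. It is plausible for birth cohorts, or for recruitment from a population in equilibrium. It fails if the source population is itself appreciably depleted during enrollment.

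The results are asymptotic. The cohort and bin widths were chosen to allow arbitrarily rough $Q_t$, and a trial with a few hundred infections would need coarser bins and some smoothness in time. We have not studied finite sample performance or the best choice of $\eta$. The exact exponent for a fixed number of optimally placed dates is also left open.

## APPENDIX

Constants implied by $O(\cdot)$ depend only on $(M,\gamma)$, and those implied by $O_\eta(\cdot)$ may also depend on $\eta$. Through the proof of Theorem 1, $\eta$ is sufficiently small and then $n$ is sufficiently large.

Let $\tilde A_z(s,t)=\int_s^{s\vee t}\lambda_0(u)\rho_z(s,u)Q_u(e^{z\beta})\,du$. Suppressing arguments, we have $e^{-M}A\le\tilde A\le e^MA$ and $|\tilde A-A|\le\Delta A$. The mean value theorem gives

$$|e^{-W\tilde A}-e^{-WA}|\le C\Delta\min(1,AW).\tag{10}$$

Given $(S,Z)=(s,z)$, the probability that $X\ge t$ and the $\phi$-weighted density of an observed infection are

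$$y(s,t)=g_zEe^{-W\tilde A},\qquad f(s,t;\phi)=I(t>s)\,g_z\lambda_0\rho_zE\{WQ_t(\phi e^{z\beta})e^{-W\tilde A}\}.\tag{11}$$

By (A.3), $E\{WI(W>w)\}\le Mw^{-\gamma}$, so $\ell(a)\ge\frac12\exp\{-a(2M)^{1/\gamma}\}$. It follows that $c\le y\le1$, and that $c\le f(s,t;1)\le C$ for $t>s$. Since $\tilde A$ is Lipschitz and $EW=1$, both $y$ and $H_z$ are $C$-Lipschitz. With $\lambda=f(\cdot,\cdot\,;1)/y$ we have $H_z(s,t)=\int_0^t\lambda(s,u)\,du$, and hence

$$c(t-s)_+\le H_z(s,t)\le C(t-s)_+.\tag{12}$$

Let $E_j$ denote averaging over $S$ given $S\in I_j$. The Nelson–Aalen estimator of cohort $(z,j)$ has target $H_{zj}(t)=\int_0^tE_jf(S,u;1)/E_jy(S,u)\,du$, and

$$H_{zj}(t)-E_jH_z(S,t)=\int_0^tE_j\Big[\Big\{\frac{y(S,u)}{E_jy(S,u)}-1\Big\}\lambda(S,u)\Big]du.\tag{13}$$

The factor in braces is $O(h)$ and has mean zero. In particular, $H_{zj}(t)=H_z(s,t)+O(h)$ for $s\in I_j$.

Call a cell *active* if $\eta/16\le H_{zj}(t_B)\le\eta$. By (12), an active cell has

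$$c\eta\le t_B-s\le C\eta\qquad\text{for all }s\in I_j.\tag{14}$$

Let $\mu_{zjB}$ be the mean of $\phi(V)$ given membership in the cell. Define $m_B$ as in (3), with $Q_B$ in place of $Q_t$. This function is the same for both arms, whether or not $H_0$ holds.

LEMMA A.1. *There is an $\eta_1=\eta_1(M,\gamma)>0$ such that, for $0<H\le\eta_1$ and $l\ge1$,*

$$|m_B^{(l)}(H)|\le\min(1,CH^\gamma)\,l!\,(2/H)^l.$$

PROOF. For complex $a$ with $\operatorname{Re}a\ge0$ we have $|1-e^{-aW}|\le\min(2,|a|W)$. Therefore $|Ee^{-aW}-1|\le|a|$, and both $\ell(a)$ and $E\{WQ_B(\phi)e^{-aW}\}$ are within $2M|a|^\gamma$ of their values at zero. For small $\eta_1$ it follows that $|\Phi'(a)-1|\le1/10$ and $|\Phi(a)-a|\le|a|/10$ when $\operatorname{Re}a>0$ and $|a|\le2\eta_1$.

If $|\zeta-H|\le H/2$, the map $a\mapsto\zeta+a-\Phi(a)$ is thus a contraction of the disc $|a-H|\le3H/4$ into itself. Its fixed point is an analytic function of $\zeta$ that inverts $\Phi$. So $m_B$ extends analytically to $|\zeta-H|\le H/2$, where $|m_B(\zeta)-\bar Q_B(\phi)|\le CH^\gamma$. Decrease $\eta_1$ until this bound is at most one, and apply Cauchy's inequalities. □

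The next lemma shows that (3) survives the grouping into cells, and quantifies its failure under alternatives.

LEMMA A.2. *For every active cell,*

$$\mu_{zjB}=m_B(H_{zj}(t_B))+z\Gamma_B+O(\eta^\gamma\Delta)+O_\eta(n^{-3/5}).$$

PROOF. We have $\mu_{zjB}=E_j\int_Bf(S,t;\phi)\,dt\big/E_j\int_Bf(S,t;1)\,dt$. In (11), replace $t$ by $t_B$ in $g_z$, $\rho_z$ and $\tilde A$, but not in $\lambda_0$ or $Q_t$. By (14), $\tilde A\ge c\eta$, so $We^{-W\tilde A}\le C_\eta$ and the replacement changes $f$ by $O_\eta(1/q)$. Thus

$$\mu_{zjB}=\frac{E_j\{g_z\rho_zU(\phi)\}}{E_j\{g_z\rho_zU(1)\}}+O_\eta(n^{-3/5}),\qquad U(\phi)=E\{WQ_B(\phi e^{z\beta})e^{-W\tilde A}\},\tag{15}$$

where the functions are evaluated at $(S,t_B)$ and the expectation in $U$ is over $(W,Q)$. A superscript $0$ will indicate that $\beta$ is replaced by zero, with everything else unchanged. Let $\mu^*$ be the ratio in (15) with $U^0$ in place of $U$.

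We first compare the two ratios. The difference $U(\phi)-U^0(\phi)-\bar Q_B(\phi(e^{z\beta}-1))$ equals

$$E\{WQ_B(\phi(e^{z\beta}-1))(e^{-W\tilde A}-1)\}+E\{WQ_B(\phi)(e^{-W\tilde A}-e^{-WA})\},$$

which is $O(\eta^\gamma\Delta)$ by (10), (14) and (A.3). Also $U^0(\phi)=\bar Q_B(\phi)+O(\eta^\gamma)$. Both statements hold with $\phi\equiv1$, and both are preserved by averaging with weights $g_z\rho_z/E_j(g_z\rho_z)$. The identity

$$\frac{a+a'}{b+b'}-\frac ab=\frac{a'-b'a/b}{b+b'}$$

then shows that the ratio in (15), minus $\mu^*$, equals

$$\frac{\bar Q_B(\phi(e^{z\beta}-1))-\bar Q_B(e^{z\beta}-1)\bar Q_B(\phi)}{\bar Q_B(e^{z\beta})}+O(\eta^\gamma\Delta)=z\Gamma_B+O(\eta^\gamma\Delta).$$

Next, $\mu^*$ is the average of $m_B(H^0_z(S,t_B))$ with weights proportional to $g_z\rho_z\ell(A)$. The normalized weights are $1+O_\eta(h)$, and $H_z^0(S,t_B)$ is within $O(h)$ of its $E_j$-mean. All arguments of $m_B$ here and below lie in $[c\eta,C\eta]\subset(0,\eta_1]$. Taylor's formula and Lemma A.1 give

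$$\mu^*=m_B(E_jH_z^0(S,t_B))+O_\eta(h^2).$$

We claim that $E_jH_z^0(S,t_B)=H_{zj}^0(t_B)+O(h^2)$. The hazard is $\lambda^0(s,u)=I(u>s)\lambda_0\rho_z\Phi'(A)$. Since $xe^{-x}\le\min(1,x)$, (A.3) gives $E(W^2e^{-aW})\le Ma^{\gamma-1}$, so $|\Phi''(a)|\le Ca^{\gamma-1}$ on the range of $A$. For $s<s'$ in $I_j$ and $u>s'$, this yields

$$|\lambda^0(s,u)-\lambda^0(s',u)|\le Ch(u-s')^{\gamma-1}.$$

Consequently $\int_0^1|\lambda^0(s,u)-\lambda^0(s',u)|\,du\le Ch$. In (13) we may subtract $\lambda^0(s',u)$ from $\lambda^0(S,u)$, because the other factor has mean zero. This proves the claim.

Finally, (10) gives $|f-f^0|+|y-y^0|\le C\Delta$. The integrands defining $H_{zj}$ and $H_{zj}^0$ vanish before $I_j$, so (14) implies $|H_{zj}(t_B)-H^0_{zj}(t_B)|\le C\eta\Delta$. On $[c\eta,C\eta]$ we have $|m_B'|\le C\eta^{\gamma-1}$. Replacing $H_{zj}^0$ by $H_{zj}$ therefore costs $O(\eta^\gamma\Delta)$. Since $h^2\le n^{-3/5}$, the lemma follows. □

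We turn to the quadrature rule. The lower bound on $\Sigma$ adapts a standard argument from irregular sampling; see Gröchenig [9]. Put $\varepsilon_n=n^{-1/3}\log n$, and let $x_{zB}$ have entries $\min\{H_{zj}(t_B)/\eta,1\}$.

LEMMA A.3. *Let $G$ be spread at scale $c_0\eta/\log n$, with $c_0=c_0(M,\gamma)$ sufficiently small. Let $x$ be any vector of nodes with $\|x-x_{zB}\|_\infty\le\varepsilon_n/\eta$. Then $w_j(x)=0$ unless $(z,j,B)$ is active, and*

$$\sum_j|w_j(x)|\le C,\qquad\sum_jw_j(x)^2/p_j\le C_\eta,$$

$$|w_j(x)|\le C_\eta K^{1/2}p_j,\qquad|w_j(x)-w_j(x_{zB})|\le C_\eta K^{5/2}\varepsilon_np_j.$$

*Moreover, with $\mathcal I_B=\int\chi(u)m_B(\eta u)\,du$,*

$$\sum_jw_j(x)m_B(\eta x_j)=\mathcal I_B+O_\eta(1/n),\qquad\sum_jw_j(x)=1+O_\eta(1/n).\tag{16}$$

PROOF. The first assertion follows from the support of $\chi$.

Divide $[0,1]$ into $20K$ equal subintervals and fix one of them, $L$. The Lipschitz function $s\mapsto H_z(s,t_B)/\eta$ vanishes at $t_B$, and by (12) it is at least one at zero. It therefore maps some interval $I$ of length $c_1\eta/K$ into the middle half of $L$, where $c_1=c_1(M,\gamma)$. Because $h+\varepsilon_n=o(1/K)$, every retained $I_j$ meeting $I$ has $x_j\in L$. If $c_0\le c_1/24$, these intervals have total mass at least

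$$\frac{|I|}M-\Big(\frac{|I|}h+2\Big)\frac h{4M}\ge\frac{|I|}{2M}.$$

For a real trigonometric polynomial $P$ of degree at most $K$, the Cauchy–Schwarz inequality gives

$$\int_LP^2\le2|L|\inf_LP^2+2|L|^2\int_L(P')^2.$$

Sum over $L$, and use $\int_0^1(P')^2\le(2\pi K)^2\int_0^1P^2$ and $2(\pi/10)^2<1/2$. This gives

$$\int_0^1P^2\le\frac1{5K}\sum_L\inf_LP^2\le\frac C\eta\sum_jp_jP(x_j)^2.$$

Hence $\Sigma(x)$ is invertible and $\|\Sigma(x)^{-1}\|\le C/\eta$.

Write $w_j=p_j\chi(x_j)P_0(x_j)$ with $P_0=\mathbf u^T\Sigma^{-1}e_1$. Then $\sum_jp_jP_0(x_j)^2=e_1^T\Sigma^{-1}e_1\le C/\eta$. We have $\chi\le2$, and by (14) the active indices have total mass at most $C\eta$. The first two bounds follow, the first by Cauchy–Schwarz. Differentiating $l$ of the narrow factors in the convolution defining $\chi$ gives

$$\|\chi^{(l)}\|_\infty\le2(8D)^l,\qquad 0\le l\le D.$$

The other two bounds now follow from $\|\mathbf u\|\le CK^{1/2}$, $\|\mathbf u'\|\le CK^{3/2}$ and $\|\Sigma(x)-\Sigma(x_{zB})\|\le C_\eta K^2\varepsilon_n$.

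For (16), extend $F(u)=\chi(u)m_B(\eta u)$ periodically from $[0,1]$. On the support of $\chi$, Lemma A.1 bounds the $l$th derivative of $m_B(\eta\,\cdot)$ by $16^ll!\le(16D)^l$ for $1\le l\le D$, and $0\le m_B\le1$. By Leibniz's rule, $\|F^{(D)}\|_\infty\le2(24D)^D$. The Fourier coefficient of $F$ of order $l\ne0$ is thus at most $2\pi^{-D}(K/|l|)^D$ in modulus. So the Fourier sum $P$ of degree $K$ satisfies

$$\|F-P\|_\infty\le4\pi^{-D}K/(D-1)\le96/n.$$

The definition of $P_0$ gives $\sum_jp_jP_0(x_j)P(x_j)=\int_0^1P=\mathcal I_B$, while $\sum_jp_j|P_0(x_j)|\le C_\eta$. This proves the first part of (16). The second follows in the same way with $F=\chi$. □

PROOF OF THEOREM 1. We use the filtration generated by the cohort labels and the observed infections, marks and censorings. It does not include entry dates beyond the cohort labels. In this filtration, $M_{zj}=N_{zj}-\int Y_{zj}\,dH_{zj}$ is a martingale, and $\bar Y_{zj}=EY_{zj}\ge cnp_j\ge cn^{2/3}$. Let $n_{zjB}$ be the size of a cell and $\nu_{zjB}$ its expectation. For active cells,

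$$cnp_j/q\le\nu_{zjB}\le Cnp_j/q,$$

so that $\nu_{zjB}\ge cn^{1/15}$.

Let $\Omega$ be the event that

$$\sup_t|Y_{zj}(t)/\bar Y_{zj}(t)-1|\le\varepsilon_n,\qquad|\hat H_{zj}(t_B)-H_{zj}(t_B)|\le\varepsilon_n$$

for all cohorts and bins, and that $|n_{zjB}/\nu_{zjB}-1|\le n^{-1/30}\log n$ for all active cells. Then $P(\Omega^c)\le n^{-3}$. For the counts, this follows from Bernstein's inequality for binomial variables, with monotonicity and a grid of mesh $1/n$ to handle the supremum in $t$. For $\hat H_{zj}$, the martingale $\int I(Y_{zj}\ge\bar Y_{zj}/2)\,dM_{zj}/Y_{zj}$ has jumps and predictable variation bounded by $b=Cn^{-2/3}$. Such a martingale exceeds $x$ in modulus at a given time with probability at most $2\exp[-x^2/\{2b(1+x)\}]$; see [24]. Each individual failure probability is therefore at most $2\exp(-c\log^2n)$, and there are polynomially many of them.

Fix $z$ and $B$, and suppress them where possible. Write $\hat w_j=w_j(\hat x_{zB})$ and $w_j=w_j(x_{zB})$, and evaluate cumulative hazards at $t_B$. All sums run over active cells. On $\Omega$, Lemmas A.2 and A.3 give

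$$\begin{aligned}\sum_j\hat w_j\hat\mu_j={}&\mathcal I_B+z\Gamma_B+\sum_j\hat w_j(\hat\mu_j-\mu_j)-\sum_j\hat w_j\{m_B(\hat H_j)-m_B(H_j)\}\\&+O(\eta^\gamma\Delta)+O_\eta(n^{-3/5}).\end{aligned}\tag{17}$$

The truncation of (5) has no effect on $\Omega$, and $\mathcal I_B$ cancels between the arms. Let $R_1$ be the contribution of the $O(\eta^\gamma\Delta)$ terms to (5) on $\Omega$, and zero off $\Omega$. It remains to linearize the two sums on the right of (17).

By Lemmas A.1 and A.3, the second sum equals $\sum_jw_jm_B'(H_j)(\hat H_j-H_j)+O_\eta(K^{5/2}\varepsilon_n^2)$ on $\Omega$. On the same event,

$$\hat H_j-H_j=\int_0^{t_B}\frac{dM_j}{\bar Y_j}+\int_0^{t_B}I(|Y_j/\bar Y_j-1|\le\varepsilon_n)\Big(\frac1{Y_j}-\frac1{\bar Y_j}\Big)dM_j.$$

The martingale isometry shows that the last integral has $L^2$ norm $O(\varepsilon_nn^{-1/3})$. Since $\sum_j|w_j|\le C$, these errors contribute $O_\eta(n^{-3/5})$ to (5) in $L^2$.

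For the first sum, let $\zeta_{zjB}=n_{zjB}(\hat\mu_{zjB}-\mu_{zjB})$. Let $\mathcal G_B$ be generated by the history up to $t_B$ and the identities of those observed to be infected in $B$. For a member of a cell in bin $B$, this $\sigma$-field records only that membership. Hence, given $\mathcal G_B$, the variables $\zeta_{zjB}$ are independent over $(z,j)$, with mean zero and variance at most $n_{zjB}$. They are $\mathcal G_{B'}$-measurable for later bins $B'$.

The coefficient $d_{zjB}=\hat w_j/\max(n_{zjB},1)-w_j/\nu_{zjB}$ is $\mathcal G_B$-measurable. On $\Omega$, Lemma A.3 gives

$$|d_{zjB}|\le C_\eta n^{-1/40}p_j/\nu_{zjB}.$$

Set $d_{zjB}$ to zero whenever this bound fails, which changes nothing on $\Omega$. By orthogonality,

$$E\Big\{\frac1q\sum_{z,j,B}(2z-1)d_{zjB}\zeta_{zjB}\Big\}^2\le\frac{C_\eta n^{-1/20}}{q^2}\sum_{z,j,B}\frac{p_j^2}{\nu_{zjB}}\le C_\eta n^{-21/20}.$$

On $\Omega$ we have thus obtained (7), with linear term

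$$\frac1q\sum_{z,j,B}(2z-1)w_j(x_{zB})\Big\{\frac{\zeta_{zjB}}{\nu_{zjB}}-m_B'(H_{zj}(t_B))\int_0^{t_B}\frac{dM_{zj}}{\bar Y_{zj}}\Big\}.\tag{18}$$

The coefficients in (18) are deterministic, so it is a sum of i.i.d. centered contributions $\xi_{ni}/n$ from the participants. Each participant belongs to at most one cohort and at most one cell. The bound $|w_j|\le C_\eta K^{1/2}p_j$ therefore gives $|\xi_{ni}|\le C_\eta K^{1/2}$.

The part of (18) involving $\zeta$ has variance at most $q^{-2}\sum w_j^2/\nu_{zjB}\le C_\eta/n$. For each $(z,B)$, the sum over $j$ of the martingale terms has variance at most $C_\eta\sum_jw_j^2/(np_j)\le C_\eta/n$. By Minkowski's inequality, averaging over bins preserves this order. Hence $E\xi_{ni}^2\le C_\eta$. Off $\Omega$, the quantities $\hat\Gamma$, $\Gamma$ and (18) are all $O_\eta(\log n)$, so that event contributes only $O_\eta(n^{-3}\log^2n)$ to $ER_2^2$. □

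PROOF OF THEOREM 2. Theorem 1 applies to each subsample.

(i) Under $H_0$, $\Gamma=R_1=0$. Take any sequence of null laws, and let $\sigma_n^2$ be the variance of the summands in (7) for a subsample. Along a subsequence with $\sigma_n\le(\log n)^{-2}$, we have $\bar\Gamma=o_p\{(\sqrt n\log n)^{-1}\}$, so the rejection probability tends to zero. Along a subsequence with $\sigma_n>(\log n)^{-2}$, Lindeberg's condition holds and $R_2=o_p(\sigma_nn^{-1/2})$. The $k$ standardized estimates then converge to independent standard normal variables, so the limit superior of the rejection probability is at most $\alpha$.

To see that $\alpha$ is attained, take every $Q_t$ uniform. Then $m_B$ is constant, and (18) has variance $q^{-2}\sum w_j^2/(12\nu_{zjB})$. This is at least $c/n$, because $\sum_jw_j^2/p_j\ge(\sum_jw_j)^2\to1$. The second entry of the maximum in (9) is then asymptotically irrelevant.

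(ii) Take $\phi(v)=v$ and assume Condition B. For any interval $B$ of positive length,

$$\Gamma_B=\frac{\iint(v-v')(e^{\beta(v)}-e^{\beta(v')})\,\bar Q_B(dv)\bar Q_B(dv')}{2\bar Q_B(e^\beta)}\ge\frac{e^{-2M}}{M^2}\int_0^1|v-\tfrac12|\,|\beta(v)|\,dv.$$

On each half of $[0,1]$, the two factors in the last integrand are monotone in the same direction. Chebyshev's integral inequality bounds the integral below by $\|\beta\|_1/4$. Together with the upper bound on $Q_t$, this gives

$$\Gamma_B\ge c\|\beta\|_1,\qquad\Delta\le C\|\beta\|_1.\tag{19}$$

Let $\epsilon$ be the largest distance from $\Gamma$ of the $k$ estimates. By Theorem 1 and (19), $\epsilon\le C\eta^\gamma\|\beta\|_1+\epsilon'$, where $E(\epsilon')^2\le k^2C_\eta/n$. Also $\bar\Gamma\ge c\|\beta\|_1-\epsilon$ and $\hat\sigma\le2\epsilon$. For small $\eta$, failure to reject therefore forces $\epsilon'+(\sqrt n\log n)^{-1}$ to exceed a fixed positive multiple of $\|\beta\|_1$. Markov's inequality for the square gives the assertion. □

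For the lower bounds we construct latent exposures that imitate a sieve effect. For a bounded function $\psi$, write

$$\tilde\psi(a)=(1+a)^2\int_0^\infty w\psi(w)e^{-(1+a)w}\,dw.$$

If $W$ is standard exponential, this equals $E\{W\psi(W)e^{-aW}\}/\ell(a)$.

LEMMA A.4. *Let $\Pi$ be a monic polynomial of degree $d\ge1$ with all its roots in $[-1/2,1/2]$. Suppose that the roots are covered by at most $d$ disjoint open intervals $U\subset[-5/8,5/8]$, and that $|\Pi|\ge\omega$ at their endpoints, where $0<\omega\le8^{-d}$. Given numbers $\sigma_U\in[-1,1]$, there is a function $\psi$ with $\|\psi\|_\infty\le C_*^d/\omega$ such that $\tilde\psi(a)=\sigma_U$ at each root $a\in U$. Here $C_*\ge1$ is an absolute constant.*

PROOF. Take $\psi(w)=\sum_{l=0}^{d-1}b_lw^le^{-w}/(l+1)!$, so that $\|\psi\|_\infty\le\sum|b_l|$. Then $\tilde\psi=P/F$, where

$$P(a)=\sum_{l=0}^{d-1}b_l(2+a)^{d-1-l},\qquad F(a)=\frac{(2+a)^{d+1}}{(1+a)^2}.$$

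Let $\mathcal C_U$ be the boundary of the rectangle $\{\zeta:\operatorname{Re}\zeta\in U,\ |\operatorname{Im}\zeta|<1/8\}$. Define $P$ by Hermite's formula

$$P(a)=\sum_U\frac{\sigma_U}{2\pi i}\oint_{\mathcal C_U}F(\zeta)\frac{\Pi(\zeta)-\Pi(a)}{\Pi(\zeta)(\zeta-a)}\,d\zeta.$$

This is a real polynomial of degree less than $d$. By Cauchy's formula, it equals $\sigma_UF(a)$ at each root $a\in U$.

Because the roots are real, $|\Pi|\ge\omega$ on the vertical sides of the contours and $|\Pi|\ge8^{-d}\ge\omega$ on the horizontal sides. The contours have total length at most $(5+d)/2$. For $\zeta$ on a contour and $|a+2|=1$,

$$|F(\zeta)|\le(8/3)^23^{d+1},\qquad|\Pi(\zeta)-\Pi(a)|\le2\cdot4^d,\qquad|\zeta-a|\ge3/8.$$

Cauchy's inequalities on the circle $|a+2|=1$ now give $\sum|b_l|\le C_*^d/\omega$. □

PROOF OF THEOREM 3. *Upper bounds.* The upper bound in (i) follows from Theorem 2 with $\alpha=1/10$ and $k=2$.

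For (iii), let $b=(J/n)^{1/(2\gamma+1)}$ and $B=(0,b]$. Use only the participants with $S=0$ who are observed to be infected in $B$. Their number in each arm is binomial with mean at least $cnb/J=cb^{-2\gamma}$. By (11) and (A.3), with $\phi(v)=v$, their expected mark is $\bar Q_B(\phi e^{z\beta})/\bar Q_B(e^{z\beta})+O(b^\gamma)$. The difference of the two sample means, with an empty mean set to zero, thus estimates $\Gamma_B$ with mean squared error $O(b^{2\gamma})$. Since $\Gamma_B=0$ under $H_0$, the bound follows from (19) and Chebyshev's inequality.

*A pair of laws.* Let $g_z\equiv1$, $\lambda_0\equiv1/2$, $\rho_0\equiv1$ and $\rho_1\equiv\rho\in[1/2,1]$, and fix $0<\theta\le1/2$. For the alternative, take $Q_t$ uniform and $e^{\beta(v)}=1+\theta(2v-1)$. Condition B holds, and $\|\beta\|_1\ge\theta/3$. For the null, take the same law of $W$ and

$$Q_t(dv)=\{1+\theta\Psi_t(2v-1)\}\,dv,$$

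where $\Psi_t$ is a latent process with $|\theta\Psi_t|\le1/2$.

Since $\int_0^1e^\beta=1$, the vector $(S,Z,T)$ has the same law in both cases. Given $(S,Z,T)=(s,z,t)$, the mark density is $1+\theta z(2v-1)$ under the alternative. Under the null it is $1+\theta\kappa_t(A_z(s,t))(2v-1)$, where

$$\kappa_t(a)=E(W\Psi_te^{-aW})/\ell(a).$$

Both mark densities are at least $1/2$, and the density of $T$ is at most one. Bounding the conditional Kullback–Leibler divergence by the chi-squared divergence, we find that the divergence between the two samples is at most

$$n\theta^2\sup_{z,\ s\in\operatorname{supp}G}\int_s^1\{\kappa_t(A_z(s,t))-z\}^2\,dt.\tag{20}$$

If (20) is at most $1/2$, Pinsker's inequality shows that the two error probabilities of any test sum to at least $1/2$, so that $r_n(G)\ge\theta/3$. The choice $W=1$, $\Psi_t=0$, $\theta=(2\sqrt n)^{-1}$ proves the lower bound in (i).

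*Lower bound in* (ii). Let the dates be $s_1,\ldots,s_J$. Take $W$ standard exponential and $\rho=1/2$, and define $\theta$ and $\varepsilon$ by

$$2\theta=(32C_*n)^{-2J/(4J+1)},\qquad\varepsilon=C_*(2\theta)^{1/(2J)}.$$

Then $64n\theta^2\varepsilon=1/2$. Since $2J/(4J+1)=1/2-1/(8J+2)$, it suffices to make every integral in (20) at most $64\varepsilon$. If $\varepsilon>1/8$, take $\Psi_t=0$. Assume henceforth that $\varepsilon\le1/8$.

Define the nodes $a_{zj}(t)=\rho^z(t-s_j)/2$, including those with $s_j>t$, and put

$$\Pi_z(a)=\prod_{j=1}^J\{a-a_{zj}(t)\},\qquad O_z(t)=\{a\in\mathbb R:|\Pi_z(a)|<\varepsilon^J\}.$$

Pólya's theorem states that the set of real points at which a nonconstant monic polynomial has modulus at most one has measure at most four; see [2]. By scaling, $|O_z(t)|\le4\varepsilon$. Let $O_z^*(t)$ be the union of all open intervals at least half covered by $O_z(t)$. Any finite family of intervals has a subfamily with the same union and overlap at most two, so $|O_z^*(t)|\le4|O_z(t)|\le16\varepsilon$.

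The set $O_0(t)\cup O_1(t)$ contains all the nodes, lies within $\varepsilon$ of them, and has at most $2J$ components $U$. At their endpoints, $|\Pi_0\Pi_1|\ge\varepsilon^{2J}$. Put $\sigma_U=0$ if $O_0(t)$ covers at least half of $U$, and $\sigma_U=1$ otherwise. In both cases $U\subset O^*_{\sigma_U}(t)$. Lemma A.4 with $\Pi=\Pi_0\Pi_1$ gives a function $\psi_t$ with

$$\|\psi_t\|_\infty\le(C_*/\varepsilon)^{2J}=1/(2\theta).$$

The construction is Borel in $t$. Take $\Psi_t=\psi_t(W)$, so that $\kappa_t=\tilde\psi_t$.

At a node $a_{zj}(t)$, the value of $\kappa_t$ is zero or one. It differs from $z$ only if $a_{zj}(t)\in O^*_{1-z}(t)$. As $t$ varies, the set $O^*_{1-z}(t)$ is translated rigidly, and the node moves relative to it at speed $1/4$. The node therefore spends time at most $64\varepsilon$ in that set, as required.

*Lower bound in* (iii). Let participants be of two equally likely latent types. For type I, $W$ is standard exponential. For type II, $E(We^{-aW})=\exp(-3a^\gamma/\gamma)$.

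To obtain the second law, let $\mu$ be the positive stable law with this Laplace transform, which is a point mass when $\gamma=1$. Since $a^\gamma/\gamma\ge1+\log a$,

$$\int w^{-1}\mu(dw)=\int_0^\infty e^{-3a^\gamma/\gamma}\,da\le\int_0^\infty\min\{1,(ea)^{-3}\}\,da<1.$$

We may thus take the law $w^{-1}\mu(dw)$, with the remaining mass at zero. Both types have mean one. The inequality in (A.3) holds for type I with constant $2$. It holds for type II with constant $6/\gamma$, because $\min(1,x)\le2(1-e^{-x})$.

Let $\tau(a)$ be the probability of type I given an infection at which $A_z=a$. Its logit is $3a^\gamma/\gamma-2\log(1+a)$, so $\tau(a)\ge1/2$ and $\tau'(a)\ge ca^{\gamma-1}$ on $(0,1]$. For a process of the form $\Psi_t=b_t+I(\text{type I})\psi_t(W)$, we have

$$\kappa_t(a)=b_t+\tau(a)\tilde\psi_t(a).$$

Take $\rho=1-1/(2J)$. Fix $t>0$, and consider the nodes $a_{zj}=\rho^z(t-s_j)/2$ for the dates $s_j=j/J<t$. We seek $\psi_t$ with

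$$\tilde\psi_t(a_{zj})=(z-b_t)/\tau(a_{zj})\qquad\text{at every node}.\tag{21}$$

Let $x$ be the time since the latest of these dates, and choose

$$b_t=\frac{\tau(x/2)}{\tau(x/2)-\tau(\rho x/2)}\le CJx^{-\gamma}.$$

With this choice, (21) prescribes the same value at the two nodes of the latest date. All the prescribed values are $O(Jx^{-\gamma})$.

Apart from that pair, distinct nodes are at least $1/(4J^2)$ apart. Surround each node by an open interval of radius $1/(8J^2)$, and replace the two intervals of the latest pair by their convex hull. The resulting intervals are disjoint, and every endpoint is at least $1/(8J^2)$ from all nodes. Nodes from the same arm are at least $1/(4J)$ apart. So if $l\ge1$ nodes of one arm lie on one side of an endpoint, the product of their distances to it is at least

$$\frac1{8J^2}\,\frac{(l-1)!}{(4J)^{l-1}}\ge\frac{e^{-4J}}{8J^2}.$$

Lemma A.4 therefore applies to the monic polynomial with these nodes as roots, with $\omega=\{e^{-4J}/(8J^2)\}^4$. After rescaling, it gives a solution of (21), Borel in $t$, for which $|\Psi_t|\le e^{C_1J}x^{-\gamma}$ with some $C_1=C_1(M,\gamma)\ge1$.

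Put $x_0=n^{-1/(2\gamma+1)}$ and $\theta=\frac12e^{-C_1J}x_0^\gamma$. Use this $\Psi_t$ when $x\ge x_0$, and take $\Psi_t=0$ otherwise, so that $|\theta\Psi_t|\le1/2$ always. The integrand in (20) is at most one, and it vanishes outside a set of times of measure at most $Jx_0$. Hence (20) is at most $n\theta^2Jx_0=Je^{-2C_1J}/4\le1/2$, and

$$r_n(G_J)\ge\theta/3\ge e^{-CJ}n^{-\gamma/(2\gamma+1)}.\qquad\square$$
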